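# The Minimax Rate for Testing the Link of a Generalized Partially Functional Linear Model with Bounded Predictors against Smooth Increasing Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how wrong a prescribed link, such as the logit, must be before data can reveal the error. The response lies in $[0,1]$ and the coefficients lie in a ball. The curves and scalars that form the predictor have bounded norm and an otherwise arbitrary, unknown joint law. The true link has slope bounded away from zero and $s\ge2$ bounded derivatives. If the effective dimension of the predictor at ridge level $\lambda$ is $O(\lambda^{-1/(2r)})$, the minimax separation rate in root mean square is $n^{-2t/(4t+1)}$, where $t=\min(r,s)$. Every bounded predictor satisfies this condition with $r=1/2$, which gives the dimension-free rate $n^{-1/3}$. One test, calibrated with the bounds on the link, attains the rate for all $r\ge1/2$ without fitting the model with unknown link. A single binary scalar predictor already forces the dependence on $r$. Monotonicity cannot be dropped: without it, the rate is polynomially slower when $r\ge3/2$ and $|r-s|<1$.

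**Keywords:** functional data analysis; unknown link function; goodness-of-link test; minimax separation rate

**MSC:** 62G10; 62R10; 62J12

## 1. Introduction

In 1980, Pregibon [1] tested a link by adding functions of the fitted index to the regression. In 1994, Horowitz and Härdle [2] gave a nonparametric test along the fitted index, as did Stute and Zhu [3] in 2002. However, an index fitted with the wrong link can point in the wrong direction. In 1989, Li and Duan [4] excluded this under a linearity condition on the predictors, and in 1997, Li [5] studied the nonlinear confounding that arises without it.

Also in 1997, Härdle, Spokoiny and Sperlich [6] constructed a rate-optimal test of a fixed link against single-index alternatives with a possibly different index. This is the closest earlier work. It concerns a fixed number of scalar predictors.

In 2005, Müller and Stadtmüller [7] studied functional predictors with an unknown link. In 2013, Hilgert et al. [8] found minimax tests of no effect in the functional linear model, and in 2019, Cuesta-Albertos et al. [9] tested its fit by random projections. High-dimensional goodness-of-fit tests under sparsity were given by Janková et al. [10] in 2020 and by Tan et al. [11] in 2026. The estimators of a functional index in [12] and of a high-dimensional link in [13] rely on Gaussian predictors.

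In 2009, Kalai and Sastry [14] showed that a monotone Lipschitz link permits learning under any bounded design, and in 2011, Kakade et al. [15] improved their guarantees. Hu et al. [16] and Bateni et al. [17] later obtained predictors that compete with many links at once. These results concern prediction and do not give detection limits.

In 2023, Xiao, Li and Liu [18] proposed a model with several curves, several scalars and an unknown link. They argued that the unknown link is needed by comparing its errors on one data set with those of the logit and identity links. This raises the question of how small such an advantage can be and still be detected.

To our knowledge, the answer has not been known for functional predictors with a general law. We give it for bounded responses, predictors and coefficients, and for links with slope bounded away from zero and $s\ge2$ bounded derivatives. The smallest detectable root mean square misfit has order

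$$\rho_n=n^{-2t/(4t+1)},\qquad t=\min(r,s),$$

where $r\ge1/2$ measures spectral decay as in (C4) below. No density, independence, eigenvalue gap, moment equivalence or linearity condition is imposed on the predictors. For $r\le s$, the rate is faster than the root mean square prediction rate $n^{-r/(2r+1)}$ of functional linear regression [19]. The test must therefore detect a misfit smaller than the estimation error of the fit itself.

The proof has two parts. First, a function of the wrongly fitted index always removes a fixed fraction of the misfit. This adapts the monotonicity argument of [14,15]. Second, the error in the fitted index is handled differently at high and low frequencies of the link. At low frequencies we multiply residuals from independent fits, in the spirit of double cross-fitting [20].

Section 2 lists the published tools. Section 3 defines the model and the test. Sections 4 and 5 prove the upper and lower bounds. Section 6 specializes them to the setting of [18], and Section 7 states the limitations.

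## 2. Preliminaries

(1) Let $W$ be a random element of a separable Hilbert space with $\|W\|\le1$. Put $\Sigma=E[W\otimes W]$ and $\Sigma_\lambda=\Sigma+\lambda I$. The effective dimension is $N(\lambda)=\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\le1/\lambda$. Let $\hat\Sigma$ be the empirical version of $\Sigma$ from $n$ independent copies. The operator Bernstein inequality [21,22], applied to $\Sigma_\lambda^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}$, gives

$$\tfrac12\Sigma_\lambda\preceq\hat\Sigma+\lambda I\preceq2\Sigma_\lambda\tag{1}$$

with probability at least $1-C(1+N(\lambda))e^{-cn\lambda}$, for absolute constants $c,C>0$.

(2) The Fejér mean of degree $k$ of a periodic function commutes with differentiation and does not increase the supremum norm. For a 1-Lipschitz function, its uniform error is at most $C\log(k+2)/(k+1)$, where $C$ depends on the period [23].

(3) For every test between laws $Q_0$ and $Q_1$, the two error probabilities sum to at least $1-\frac12\chi^2(Q_1,Q_0)^{1/2}$. Following Ingster's method [24], we take $Q_1$ to be a mixture. Independent random signs satisfy

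$$Ee^{\sum_j a_j\sigma_j}\le e^{\sum_j a_j^2/2},\qquad Ee^{a(\sigma_1+\dots+\sigma_p)^2/p}\le(1-2a)^{-1/2}\quad(0\le a<\tfrac12).\tag{2}$$

We also use the Paley–Zygmund inequality $P(x^2\ge Ex^2/2)\ge(Ex^2)^2/(4Ex^4)$.

## 3. Model and Estimation

### 3.1. Notation

We observe $5n$ independent copies of $(W,Y)$, divided into subsamples $0,\dots,4$ of size $n$. The factor five affects only constants. The average over subsample $k$ is $P_k$. Functions and products of vectors are taken coordinatewise.

Fix an integer $s\ge2$, a number $L\ge3$ and a prescribed link $g_0$. Positive constants $c,C$ depend only on these and, where (C4) is used, on $r$. Further dependence is shown by subscripts.

### 3.2. Model

Let $\mathcal H=L^2(\mathcal T)^d\times\mathbb R^q$, where $\mathcal T$ is an interval and $d\ge1$. Write $W=(X_1,\dots,X_d,Z)$ and $\theta=(\beta_1,\dots,\beta_d,\gamma)$, so that

$$\langle\theta,W\rangle=\sum_{j=1}^d\int_{\mathcal T}X_j\beta_j+Z^T\gamma .$$

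A coordinate of $Z$ may be constant. We write the unknown link as $g_0\circ\varphi$, and the model is

$$Y=\mu+\varepsilon,\qquad \mu=E[Y\mid W]=g_0(v),\qquad v=\varphi(\langle\theta,W\rangle).\tag{3}$$

The null hypothesis is $\varphi(x)=x$. The misfit of the prescribed link under a law $P$ is

$$\delta(P)^2=\inf_{b\in\mathcal H}E\{\mu-g_0(\langle b,W\rangle)\}^2 .$$

This is exactly the mean squared prediction error lost by using $g_0$, even with the best coefficients of any norm.

### 3.3. Estimation of the Misfit

Let $G$ equal $g_0$ on $[-L,L]$ and follow its tangent lines outside this interval. Let $\psi_1,\psi_2,\dots$ enumerate $1,\cos(x/L),\sin(x/L),\cos(2x/L),\dots$, and put $F(x)=(j^{-s}\psi_j(x))_{j\ge1}\in\ell^2$. Throughout, "periodic" means having period $2\pi L$.

**Step 1** Compute $\hat N(\lambda)=\operatorname{tr}\{\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\}$ from subsample 4. Choose the smallest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with

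$$\hat N(\lambda)+\lambda^{-1/(2s)}\le(n\lambda)^2 .$$

It exists for $n\ge2$. Put $\nu=n\lambda$.

**Step 2** For $k=0,1,2$, let $\hat b_k$ solve

$$P_k[\{Y-G(\langle b,W\rangle)\}W]=\lambda b .$$

This is the first-order condition of a strongly convex problem. Let $\hat\eta_k\in\mathbb R^n$ contain the values of $\langle\hat b_k,W\rangle$ on subsample 3. All vectors in $\mathbb R^n$ below refer to that subsample.

**Step 3** Define the weights, the working response and an inner product by

$$w=G'(\hat\eta_0),\qquad Y^*=\hat\eta_0+\frac{Y-G(\hat\eta_0)}{w},\qquad (x,y)_n=\frac1n\sum_iw_ix_iy_i .$$

**Step 4** Define two ridge residual norms:

$$\|x\|_0^2=\min_b\big\{\|x-\langle b,W\rangle\|_n^2+\lambda\|b\|^2\big\},$$

$$\|x\|_+^2=\min_{b,a}\big\{\|x-\langle b,W\rangle-\langle a,F(\hat\eta_0)\rangle\|_n^2+\lambda\|b\|^2+\lambda\|a\|^2\big\}.$$

Their inner products are $(x,y)_0=(x,R_0y)_n$ and $(x,y)_+=(x,R_+y)_n$, where

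$$R_0=\lambda(K+\lambda I)^{-1},\qquad R_+=\lambda(K+K_F+\lambda I)^{-1},$$

with $K_{il}=w_l\langle W_i,W_l\rangle/n$ and $(K_F)_{il}=w_l\langle F(\hat\eta_{0i}),F(\hat\eta_{0l})\rangle/n$. Put $D=R_0-R_+$.

**Step 5** Let $\mathcal F$ be the set of periodic trigonometric polynomials $h$ of degree at most $\nu$ with $|h|,|h'|,|h''|\le1$. Compute

$$T=\|Y^*\|_0^2-\min_{h\in\mathcal F}\big(Y^*-h(\hat\eta_1),\,Y^*-h(\hat\eta_2)\big)_+-B,\qquad B=\frac1n\sum_iw_iD_{ii}(Y_i^*-\hat\eta_{0i})^2 .\tag{4}$$

**Step 6** Reject the prescribed link if $T>A\lambda$, where $A$ is a constant.

## 4. Asymptotic Properties

We use the following conditions.

- (C1) $0\le Y\le1$, $\|W\|\le1$ and $\|\theta\|\le1$.
- (C2) $g_0\in C^2(\mathbb R)$ has a positive bounded derivative, and $g_0([-1,1])\subset(0,1)$.
- (C3) $\varphi\in C^s[-1,1]$, $\varphi'\ge1/L$, and $|\varphi^{(j)}|\le L$ for $0\le j\le s$.
- (C4) $N(\lambda)\le L\lambda^{-1/(2r)}$ for $0<\lambda\le1$, where $r\ge1/2$.

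Let $\mathcal P$ be the set of laws satisfying (3) and (C1)–(C3). Let $\mathcal P^0\subset\mathcal P$ contain those satisfying the null hypothesis, and $\mathcal P_r\subset\mathcal P$ those satisfying (C4).

**Remark 1.** Other norm bounds in (C1) are absorbed by rescaling the argument of $g_0$. Condition (C2) covers the logit, probit, complementary log-log and rescaled identity links. Condition (C4) is automatic for $r=1/2$. For $r>1/2$, it holds with a suitable $L$ if the $j$th eigenvalue of $\Sigma$ is $O(j^{-2r})$. Neither $\theta$ nor $\varphi$ needs to be identifiable.

In Sections 4.1–4.3, $\lambda\in(0,1]$ is deterministic and satisfies

$$N(\lambda)+\lambda^{-1/(2s)}\le4\nu^2,\qquad\nu=n\lambda.\tag{5}$$

Hence $\nu\ge cn^{1/(4s+1)}$. All $O_p$ and $o_p$ terms are uniform over $P\in\mathcal P$ and such $\lambda$. Note that $\mu=G(v)$, that $c\le G'\le C$, and that $G'$ is Lipschitz.

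### 4.1. The Population Fit

Let $b_\lambda$ solve $E[\{Y-G(\langle b,W\rangle)\}W]=\lambda b$. Define

$$\eta=\langle b_\lambda,W\rangle,\qquad f=\mu-G(\eta),\qquad J=Ef^2+\lambda\|b_\lambda\|^2,\qquad\omega^2=\lambda+J/\nu .$$

Thus $E[fW]=\lambda b_\lambda$. The statistic $T$ will measure the penalized misfit

$$M_\lambda=\inf_b\big\{E(v-\langle b,W\rangle)^2+\lambda\|b\|^2\big\}.$$

**Lemma 1.** *We have $cM_\lambda\le J\le CM_\lambda$ and $\delta(P)^2\le CM_\lambda$. Under the null hypothesis, $M_\lambda\le\lambda$.*

**Proof.** Since $f(v-\eta)\ge cf^2$ and $E[fW]=\lambda b_\lambda$, every $b$ satisfies

$$cJ\le E[f(v-\eta)]+\lambda\|b_\lambda\|^2=E[f(v-\langle b,W\rangle)]+\lambda\langle b_\lambda,b\rangle .$$

The Cauchy–Schwarz inequality gives $J\le CM_\lambda$. The choice $b=b_\lambda$ gives the reverse bound. The bound on $\delta(P)$ holds because $g_0$ is Lipschitz. Under the null hypothesis, take $b=\theta$. □

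The next lemma shows that a wrong link is visible along the wrong index, whatever the law of $W$.

**Lemma 2.** *There are a constant $c_*\in(0,1]$ and a periodic function $h_*$, with $|h_*^{(j)}|\le1$ for $0\le j\le s$, such that*

$$h_*(\eta)=c_*\langle b_\lambda-\theta,W\rangle+Qf .\tag{6}$$

*Here $Q$ is a function of $W$ with $c\le QG'(x)\le1$ for all $x$.*

**Proof.** We first extend $\varphi$ to $\mathbb R$. Continue $\log\varphi'$ by its Taylor polynomials of order $s-1$ at $\pm1$, and blend it smoothly into $\log\frac12$ within a small constant distance of these points. If that distance is small enough, the resulting derivative has integral at most $2L+1+\pi L<2\pi L$ over $[-\pi L,\pi L]$. Add a multiple of a fixed nonnegative smooth bump on $[2,3]$ to make the integral $2\pi L$. Then extend periodically and integrate.

Now $\varphi(x)-x$ is periodic, $\varphi'\ge c$, and the derivatives of orders $1,\dots,s$ are bounded by $C$. The inverse $\chi=\varphi^{-1}$ has the same properties, and $|\chi(x)-x|\le C$.

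Put $h_*(x)=c_*\{x-\chi(x)\}$. Since $\chi(v)=\langle\theta,W\rangle$, identity (6) holds with

$$Q=c_*\frac{\chi(v)-\chi(\eta)}{G(v)-G(\eta)},$$

read as a ratio of derivatives when $v=\eta$. The ratio lies between two positive constants. A small enough $c_*$ gives all the stated bounds. □

### 4.2. Asymptotic Expansion of $\hat\eta_k$

Let $\Omega$ be the event that (1) holds in subsamples $0,\dots,3$. Its probability tends to one. Let $\mathcal A$ be the $\sigma$-field generated by the predictors of these subsamples and the responses of subsample 0.

**Lemma 3.** *For $k=0,1,2$, we can write $\hat\eta_k=\eta+\Delta_k+e_k$, where $\Delta_k$ and $e_k$ involve responses only from subsample $k$, and*

$$\|\Delta_k\|_n^2=O_p(\nu\lambda),\qquad\|\Delta_k^2\|_n=O_p(\sqrt\lambda),\qquad\|e_k\|_n=O_p(\omega).\tag{7}$$

*On $\Omega$, for $k=1,2$ and all $x\in\mathbb R^n$,*

$$E[(x,\Delta_k)_n^2\mid\mathcal A]\le C\|x\|_n^2/n.\tag{8}$$

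**Proof.** Work on $\Omega$. Put

$$H_k=P_k[G'(\eta)W\otimes W]+\lambda I,\qquad u_k=H_k^{-1}P_k[\varepsilon W],\qquad\Delta_k=\langle u_k,W\rangle .$$

Given the predictors, $\langle u_k,z\rangle$ is a linear combination of independent, centered, bounded errors. Its squared coefficients sum to at most $C\ell(z)/n$, where $\ell(z)=\langle z,\Sigma_\lambda^{-1}z\rangle$. Its conditional second and fourth moments are therefore at most $C\ell(z)/n$ and $C\ell(z)^2/n^2$.

We have $\ell(W)\le1/\lambda$ and $E\ell(W)=N(\lambda)\le4\nu^2$. Thus, for $0\le l\le3$,

$$E[1_\Omega P_l\Delta_k^2]\le\frac{C\nu^2}{n}=C\nu\lambda,\qquad E[1_\Omega P_l\Delta_k^4]\le\frac{C\nu^2}{\lambda n^2}=C\lambda.\tag{9}$$

This proves the first two bounds in (7). For any variable $a$, (1) and the Cauchy–Schwarz inequality give

$$\ell(P_l[aW])\le2P_la^2.\tag{10}$$

Taking $z=P_3[wxW]$ now proves (8).

To bound $e_k$, let $\Psi(b)=P_k[\{G(\langle b,W\rangle)-Y\}W]+\lambda b$. By the definition of $u_k$,

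$$\Psi(b_\lambda+u_k)=P_k[\{G(\eta+\Delta_k)-G(\eta)-G'(\eta)\Delta_k\}W]-(P_k-E)[fW].$$

By (9) and (10), the first term has $\ell$-value $O_p(\lambda)$. The second has expected $\ell$-value at most $Ef^2/(n\lambda)\le J/\nu$. Also $\Psi(\hat b_k)=0$, and

$$\langle\Psi(b)-\Psi(b'),b-b'\rangle\ge c\|\Sigma_\lambda^{1/2}(b-b')\|^2 .$$

Hence $\|\Sigma_\lambda^{1/2}(\hat b_k-b_\lambda-u_k)\|=O_p(\omega)$. Applying (1) in subsample 3 completes the proof. □

The bound $\nu\lambda$ on the squared index error exceeds the target accuracy $\lambda$ by a diverging factor. The use of three fits in (4) removes this factor.

### 4.3. Asymptotic Behavior of $T$

Write $Y^*=\bar m+\xi$, where $\xi=\varepsilon/w$ and $\bar m=\hat\eta_0+\{\mu-G(\hat\eta_0)\}/w$. Given $\mathcal A$, the objects $\bar m,w,R_0,R_+$ are fixed, while $(\Delta_1,e_1)$, $(\Delta_2,e_2)$ and $\xi$ are independent. The vector $\xi$ also satisfies (8).

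In the inner product $(\cdot,\cdot)_n$, we have $0\prec R_+\preceq R_0\preceq I$. Therefore

$$\|R_+x\|_n\le\|x\|_+\le\|x\|_0\le\|x\|_n,\qquad\|R_0x\|_n\le\|x\|_0.\tag{11}$$

**Lemma 4.** *Put $y_h=\bar m-h(\eta)$. Uniformly in $h\in\mathcal F$,*

$$\big(Y^*-h(\hat\eta_1),Y^*-h(\hat\eta_2)\big)_+=\|\xi\|_+^2+\|y_h\|_+^2+O_p(\omega)(\|y_h\|_++\omega).$$

**Proof.** For $k=1,2$, write

$$Y^*-h(\hat\eta_k)=y_{h,k}+\xi-h'(\eta)\Delta_k,\qquad y_{h,k}=\bar m-h(\hat\eta_k)+h'(\eta)\Delta_k .$$

Taylor's theorem gives $|y_{h,k}-y_h|\le\Delta_k^2/2+|e_k|$. By (7),

$$\sup_h\|y_{h,k}-y_h\|_+=O_p(\omega).\tag{12}$$

As $h$ varies, $y_{h,k}$ stays in a subspace $V_k$ of dimension at most $2\nu+2$. This subspace is determined by $\mathcal A$ and subsample $k$.

By Parseval's identity, each $h\in\mathcal F$ has $h'=\sum_ja_j\psi_j$ with $\sum_jj^2a_j^2\le C$. Let $(x_l)$ be a basis of $V_1$ that is orthonormal for $(\cdot,\cdot)_+$. Then

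$$\sup_{h\in\mathcal F}\ \sup_{x\in V_1,\ \|x\|_+\le1}(x,h'(\eta)\Delta_2)_+^2\le C\sum_l\sum_jj^{-2}\big(\psi_j(\eta)R_+x_l,\Delta_2\big)_n^2 .$$

On $\Omega$, condition on $\mathcal A$ and subsample 1. By (8) and (11), the right side has expectation at most $C\nu/n=C\lambda$. The same argument applies with the indices exchanged. It also applies, without the Fourier expansion, with $\xi$ in the second position. Hence, uniformly in $h$,

$$|(y_{h,k},h'(\eta)\Delta_{3-k})_+|+|(y_{h,k},\xi)_+|=O_p(\sqrt\lambda)\,\|y_{h,k}\|_+.\tag{13}$$

Expanding both copies of $h'$ gives

$$\sup_h(h'(\eta)\Delta_1,h'(\eta)\Delta_2)_+^2\le C\sum_{j,l}j^{-2}l^{-2}\big(\psi_l(\eta)R_+\{\psi_j(\eta)\Delta_1\},\Delta_2\big)_n^2 .$$

The conditional expectation of the right side is at most $C\|\Delta_1\|_n^2/n=O_p(\lambda^2)$. A single expansion similarly gives $\sup_h|(h'(\eta)\Delta_k,\xi)_+|=O_p(\lambda)$.

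Expand the inner product in the statement and use these two bounds, (12) and (13). □

**Lemma 5.** *We have $\|\xi\|_0^2-\|\xi\|_+^2-B=O_p(\omega^2)$.*

**Proof.** Since $0\preceq D\preceq I-R_+\preceq(K+K_F)/\lambda$, we have $0\le D_{ii}\le C/\nu$.

To bound the trace, split $K_F=K'+K''$, where $K'$ uses the first $k$ coordinates of $F$. Adding $K'$ to $K$ lowers $R_0$ by an operator of rank at most $k$ and norm at most one. By the resolvent identity, adding $K''$ lowers the trace by at most $\operatorname{tr}K''/\lambda\le Ck^{1-2s}/\lambda$. With $k=\lceil\lambda^{-1/(2s)}\rceil$, condition (5) gives

$$\operatorname{tr}D^2\le\operatorname{tr}D\le C\nu^2,\qquad\frac1n\sum_iD_{ii}^2\le C\lambda.\tag{14}$$

Put $a=\bar m-\hat\eta_0$. The expression in the lemma equals

$$\frac1n\sum_{i\ne l}w_iD_{il}\xi_i\xi_l-\frac2n\sum_iw_iD_{ii}a_i\xi_i-\frac1n\sum_iw_iD_{ii}a_i^2 .$$

Given $\mathcal A$, the first term is centered with variance at most $C\operatorname{tr}D^2/n^2\le C\lambda^2$.

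Since $|a|\le C(|f|+|e_0|+|\Delta_0|)$, the third term is bounded in absolute value by

$$\frac C\nu\big(\|f\|_n^2+\|e_0\|_n^2\big)+C\Big(\frac1n\sum_iD_{ii}^2\Big)^{1/2}\|\Delta_0^2\|_n=O_p(\omega^2).$$

The second term is conditionally centered. As $D_{ii}\le1$, its conditional variance is $O_p(\omega^2)/n=O_p(\omega^4)$. □

**Theorem 1.** *Assume (3) and (C1)–(C3). For every $\alpha\in(0,1)$ there are $C_\alpha$ and $n_\alpha$ such that, for $n\ge n_\alpha$ and every $\lambda\in(0,1]$ satisfying (5),*

$$P\big(cM_\lambda-C_\alpha\lambda\le T\le CM_\lambda+C_\alpha\lambda\big)\ge1-\alpha .$$

**Proof.** Define

$$m=\eta+f/w,\qquad S^2=\|f/w\|_n^2+\lambda\|b_\lambda\|^2 .$$

We have $\bar m-m=\{G(\eta)-G(\hat\eta_0)-w(\eta-\hat\eta_0)\}/w$. Thus

$$|\bar m-m|\le C\min\{|\Delta_0+e_0|^2,|\Delta_0+e_0|\}\le C(4\Delta_0^2+2|e_0|),$$

and (7) gives $\|\bar m-m\|_n=O_p(\omega)$.

The quadratic objective defining $\|m\|_0^2$ has value $S^2$ at $b_\lambda$. Its gradient there is $-2(P_3-E)[fW]$, and its Hessian is at least $2\lambda I$. Therefore

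$$0\le S^2-\|m\|_0^2\le\|(P_3-E)[fW]\|^2/\lambda=O_p(J/\nu).$$

It follows that $\|\bar m\|_0=S+O_p(\omega)$. By (11), also $(\bar m,\xi)_0=O_p(n^{-1/2})\|\bar m\|_0$. Lemmas 4 and 5 now give

$$T=S^2-\min_{h\in\mathcal F}\Big\{\|y_h\|_+^2+O_p(\omega)(\|y_h\|_++\omega)\Big\}+O_p(\omega)(S+\omega).\tag{15}$$

Completing the square yields $T\le2S^2+O_p(\omega^2)$.

For the lower bound, Lemma 2 gives

$$m-h_*(\eta)=\langle(1-c_*)b_\lambda+c_*\theta,W\rangle+(1-Qw)f/w .$$

Both $b_\lambda$ and $f/w$ are contracted. Using the displayed coefficient in the definition of $\|\cdot\|_0$, we obtain, for a constant $c_1\in(0,1]$,

$$\|m-h_*(\eta)\|_0\le(1-c_1)S+\sqrt\lambda.\tag{16}$$

Write $h_*=h_1+h_2$, where $h_1\in\mathcal F$ is the Fejér mean of degree $\lfloor\nu\rfloor$. Since $h_*'$ is Lipschitz, $|h_2'|\le C\nu^{-1/2}$. The derivatives of $h_2$ of orders $0,\dots,s$ are bounded by two, so $h_2=\langle a,F\rangle$ with $\|a\|\le C$. Consequently,

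$$\|h_2(\eta)\|_+\le\|h_2(\hat\eta_0)\|_++C\nu^{-1/2}\|\Delta_0+e_0\|_n=O_p(\omega).\tag{17}$$

By (11), (16) and (17), $\|y_{h_1}\|_+\le(1-c_1)S+O_p(\omega)$. Taking $h=h_1$ in (15) gives

$$T\ge\tfrac12c_1S^2-O_p(\omega^2).$$

It remains to compare $S^2$ with $J$. Since $f^2\le C(1+\|b_\lambda\|^2)\le C(1+J/\lambda)$, the variance of $P_3f^2$ is at most $CJ(J+\lambda)/\nu$. Hence

$$cJ-o_p(J+\lambda)\le S^2\le CJ+o_p(J+\lambda).$$

Finally, $\omega^2=\lambda+J/\nu$ and $\nu\to\infty$. Lemma 1 completes the proof. □

### 4.4. Level and Power

We return to the data-driven $\lambda$ of Step 1.

**Theorem 2.** *For every $\alpha\in(0,1)$ there is a critical value $A=A(\alpha,g_0,L,s)$ such that*

$$\limsup_n\ \sup_{P\in\mathcal P^0}P(\text{reject})\le\alpha .$$

*For every $r\ge1/2$, there is a constant $C_{\alpha,r}$ such that the same test satisfies*

$$\limsup_n\ \sup\{P(\text{accept}):P\in\mathcal P_r,\ \delta(P)\ge C_{\alpha,r}\rho_n\}\le\alpha .$$

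**Proof.** Only the $O(\log n)$ dyadic values $\lambda\ge n^{-4s/(4s+1)}$ can be selected. For each of them, $\operatorname{Var}(P_4\ell(W))\le N(\lambda)/\nu$. Chebyshev's inequality gives

$$|P_4\ell(W)-N(\lambda)|\le(N(\lambda)+1)/2$$

except with probability at most $1/\nu$. Under (1), $\hat N(\lambda)$ is within a factor of two of $P_4\ell(W)$. By a union bound, with probability tending to one, all these values satisfy

$$N(\lambda)\le4\hat N(\lambda)+1,\qquad\hat N(\lambda)\le3N(\lambda)+1 .$$

On this event the selected $\lambda$ satisfies (5). Under (C4), the left side of the selection inequality is at most $(3L+2)\lambda^{-1/(2t)}$, so the selected $\lambda$ is also at most $C\rho_n^2$.

Condition on subsample 4 and apply Theorem 1 and Lemma 1. Under the null hypothesis, $T\le(C+C_\alpha)\lambda$ with probability at least $1-\alpha$, so we take $A=C+C_\alpha$. Under an alternative, $T\ge c\delta(P)^2-C_\alpha\lambda$ with the same probability. This exceeds $A\lambda$ when $C_{\alpha,r}$ is large enough. □

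## 5. Lower Bounds

All three constructions use the same type of predictor. In an orthonormal system of $\mathcal H$, let

$$W=\tfrac12(1,U,p^{-r}\zeta_1,\dots,p^{-r}\zeta_p).$$

The $\zeta_j$ are independent random signs. The variable $U\in[-1,1]$ is independent of them and symmetric, with $EU^2\ge1/3$. These coordinates may be read as an intercept, one scalar predictor and the scores of one curve. We have $\|W\|\le1$ and

$$N(\lambda)\le2+p\min(1,p^{-2r}/\lambda)\le3\lambda^{-1/(2r)},$$

so (C4) holds. The $L^4$ norm of any linear function of $W$ is at most $C$ times its $L^2$ norm.

Responses are Bernoulli with mean $g_0(v)$. Under the null, $v=v_0$ is linear in $W$. Under the alternative, $v=v_0+z$, where the function $z$ is drawn from a prior. In every case $|v_0|,|v|\le1$. Let $\kappa>0$ be a small parameter; the constants below do not depend on it.

**Lemma 6.** *Let $\rho\le n^{-1/3}$. Suppose that every $z$ has $\|z\|_{L^4}\le C\kappa\rho$, and that its component $z^\perp$ orthogonal to the linear functions has $\|z^\perp\|_{L^2}\ge c\kappa\rho$. Then each alternative has $\delta(P)\ge c\kappa\rho$. For the full sample, the mixture satisfies*

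$$1+\chi^2\le e^{C\kappa^3}E_{z,z'}\exp\{5nE[\iota zz']\},\tag{18}$$

*where $z,z'$ are independent draws and $\iota=g_0'(v_0)^2/[g_0(v_0)\{1-g_0(v_0)\}]\le C$.*

**Proof.** For any $b$, the function $x=v-\langle b,W\rangle$ is the orthogonal sum of $z^\perp$ and a linear function. Thus $\|x\|_{L^2}\ge c\kappa\rho$ and $\|x\|_{L^4}\le C\|x\|_{L^2}$. Also $|g_0(v)-g_0(v-x)|\ge c\min(|x|,1)$. The Paley–Zygmund inequality gives the separation.

For one observation, the null expectation of the product of the two likelihood ratios is

$$1+E\frac{\{g_0(v_0+z)-g_0(v_0)\}\{g_0(v_0+z')-g_0(v_0)\}}{g_0(v_0)\{1-g_0(v_0)\}}\le1+E[\iota zz']+C\kappa^3\rho^3 .$$

Raise this to the power $5n$ and use $n\rho^3\le1$. □

For $\sigma\in\{-1,1\}^p$, put $\theta_\sigma=(0,\frac12,2\kappa\sigma/\sqrt p)$ and $A_\sigma=p^{-1/2}\sum_j\sigma_j\zeta_j$. For $\kappa\le1/16$, we have $\|\theta_\sigma\|\le1$ and

$$\langle\theta_\sigma,W\rangle=U/4+\kappa p^{-r}A_\sigma,\qquad|A_\sigma|\le\sqrt p,\qquad E[A_\sigma A_{\sigma'}]=\sigma^T\sigma'/p.\tag{19}$$

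**Theorem 3.** *For every $r\ge1/2$ and $\alpha\in(0,1)$, there is $c_{\alpha,r}>0$ such that every test satisfies*

$$\sup_{P\in\mathcal P^0\cap\mathcal P_r}P(\text{reject})+\sup_{P\in\mathcal P_r,\ \delta(P)\ge c_{\alpha,r}\rho_n}P(\text{accept})\ge1-\alpha .$$

*This holds even for binary responses and a known predictor law.*

**Proof.** Take $v_0=U/4$.

*Case $s\le r$.* This is the classical construction [24]. Let $U$ be uniform on $[-1,1]$, $\theta=(0,\frac12,0,\dots,0)$ and $p=\lceil n^{2/(4s+1)}\rceil$. Let $\phi$ be a nonzero smooth function supported in $(0,1)$ and orthogonal there to $1$ and $x$. With independent signs $\tau_j$, put

$$\varphi(x)=x+\kappa p^{-s}\sum_{j=1}^p\tau_j\phi\{2p(x+\tfrac14)-j+1\}.$$

For small $\kappa$, (C3) holds and Lemma 6 applies with $\rho=p^{-s}$. Moreover, $E[\iota zz']=\sum_ja_j\tau_j\tau_j'$ with $0\le a_j\le C\kappa^2p^{-2s-1}$. By (2), the expectation in (18) is at most $\exp(C\kappa^4n^2p^{-4s-1})\le e^{C\kappa^4}$.

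*Case $r<s$.* Let $U$ be a random sign and $p=\lceil n^{2/(4r+1)}\rceil$. Let $\phi$ be smooth, supported in $(0,\frac12)$ and equal to one on $[\frac18,\frac38]$. Use the single link

$$\varphi(x)=x+c_0(x-\tfrac14)\phi(x),$$

where $c_0>0$ is small enough for (C3). Take $\theta=\theta_\sigma$ with $\sigma$ uniform. By (19),

$$z=\kappa p^{-r}(1+c_01_{\{U=1\}})A_\sigma,\qquad z^\perp=\tfrac12c_0\kappa p^{-r}UA_\sigma .$$

Lemma 6 applies with $\rho=p^{-r}$. Since $\iota$ depends only on $U$, we have $E[\iota zz']=a\sigma^T\sigma'/p$ with $0\le a\le C\kappa^2p^{-2r}$. The expectation in (18) is at most $\exp(C\kappa^4n^2p^{-4r-1})\le e^{C\kappa^4}$.

In both cases $\rho\ge c\rho_n$, and $\chi^2$ is as small as required when $\kappa$ is small. Item (3) of Section 2 completes the proof. □

**Corollary 1.** *The minimax separation rate over $\mathcal P_r$ is $n^{-2t/(4t+1)}$, where $t=\min(r,s)$. Under (C1)–(C3) alone it is $n^{-1/3}$.*

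**Proof.** Combine Theorems 2 and 3, and note that $\mathcal P_{1/2}=\mathcal P$. □

In the second case of Theorem 3, the wrong link acts as an interaction between the binary predictor and the curve. Without monotonicity, such interactions can occur with no main effect, and they become harder to find.

**Theorem 4.** *Let $r\ge3/2$, and remove the condition $\varphi'\ge1/L$ from (C3). Then the bound of Theorem 3 also holds with $t$ replaced by $t'=(r+s-1)/2$. If $|r-s|<1$, this rate is polynomially slower than $\rho_n$.*

**Proof.** Take $v_0=0$ and $p=\lceil n^{1/(2r+2s-1)}\rceil$. Let $U$ be uniform on $\{\pm j/p:1\le j\le p\}$. Let $\phi$ be smooth and supported in $(-\frac18,\frac18)$, with $\phi(x)=x$ for $|x|\le\frac1{16}$. For independent uniform sign vectors $\sigma,\tau$, take $\theta=\theta_\sigma$ and

$$\varphi(x)=c_0p^{-s}\sum_{j=1}^p\tau_j\{\phi(px-j/4)-\phi(px+j/4)\}.$$

The remaining bounds in (C3) hold for small $c_0$. Since $|\kappa p^{1-r}A_\sigma|\le\kappa\le1/16$, we have

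$$z=z^\perp=c_0\kappa p^{1-r-s}\operatorname{sign}(U)\,\tau_{p|U|}A_\sigma .$$

Lemma 6 applies with $\rho=p^{1-r-s}$, which has order $n^{-2t'/(4t'+1)}$. Furthermore,

$$5nE[\iota zz']=a(\tau^T\tau')(\sigma^T\sigma')/p,\qquad0\le a\le C\kappa^2 .$$

Applying the two inequalities in (2) in turn bounds the expectation in (18) by $(1-a^2)^{-1/2}$. Take $\kappa$ small. Finally, $t'<\min(r,s)$ exactly when $|r-s|<1$. □

## 6. Application

Xiao, Li and Liu [18] consider a binary response and a twice continuously differentiable link. Their Table 7 compares the mean squared errors of the unknown-link and logit models. Under (3), the population version of that difference is $\delta(P)^2$. With $s=2$, Corollary 1 gives the orders in Table 1. Dependence between the curves and the scalars is unrestricted.

**Table 1.** Smallest uniformly detectable gain in mean squared error under (C1)–(C3) with $s=2$.

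| Spectral assumption | Order of the gain |
|---|---|
| None | $n^{-2/3}$ |
| (C4) with $1/2<r<2$ | $n^{-4r/(4r+1)}$ |
| (C4) with $r\ge2$ | $n^{-8/9}$ |

Smoothness of the coefficient functions can be included as in [19]. Suppose that $\theta=\mathcal K^{1/2}\tilde\theta$ for a known bounded positive operator $\mathcal K$, with $\tilde\theta$ in a ball. The results then apply to the predictor $\mathcal K^{1/2}W$, and $r$ describes the spectrum of $\mathcal K^{1/2}\Sigma\mathcal K^{1/2}$.

## 7. Conclusions

For bounded responses, predictors and coefficients, and for smooth links with slope bounded away from zero, a prescribed link can be tested at the rate $n^{-2t/(4t+1)}$ and no faster. The rate is set by the smaller of the link smoothness and the spectral decay. The test uses three fits with the prescribed link and adapts to the predictor law.

The results concern rates, and no simulation or data analysis is reported. The test requires $s$ and $L$, and its critical value is not given numerically. Step 5 minimizes a possibly indefinite quadratic form in at most $2\nu+1$ variables, and we make no claim about its running time. Practical calibration, adaptation to $s$, unbounded predictors and links with fewer than two derivatives remain to be studied.
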